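\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A One-Test-Point Proof of the Scaling Law for AI Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety classifier is only as reliable as the labeled data behind it.
The scaling law of \citet{kim2025} quantifies this dependence: in dimension $d$, an expected $Ap^{-2d}$ labeled samples suffice to bring both Type~I and Type~II errors down to $p$.
We give \textbf{a short, self-contained proof of this law at full strength}, with the same hypotheses, classifier, and stopping rule.
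The original proof and the standard covering argument both construct a finite net, bound its size by packing, and take a union bound.
Our proof omits all three steps.
It \textbf{draws one extra random point and estimates the probability of one event in two ways}.
The same device improves the bound to $O(p^{-d})$ for the nearest neighbor classifier.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Safety guarantees for AI systems often rest on labeled examples, so it matters how many examples a given guarantee costs.
In the framework of \citet{kim2025}, these examples are called \textit{internal test data}, and their cost is described by a \textbf{scaling law} (Theorem~3 of that paper).
This law is their headline mathematical result, and it is the theorem we reprove.

Where does the work lie?
Once small balls around the data cover the space, errors can occur only near the boundary of the safe set.
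This step is immediate, and we keep it.
What remains is to bound the expected time until \textbf{coverage} (Section~\ref{subsec:coverage}).
Coverage concerns every point of the space at once, so the usual proofs first reduce it to finitely many points (Section~\ref{subsec:nets}).

Is that reduction needed?
We show that \textbf{one random test point} is enough (Section~\ref{subsec:testpoint}).
A test point is rarely far from all the data.
But if the data miss even one point, a whole ball of possible test points is far from the data.
Comparing these two statements proves the law.

Averaging over a test point is a classical technique \citep{robbins1944,chaudhuri2014}, and the order of the coverage time is well known \citep{chazal2013,reznikov2015}.
Our contribution is the shorter route to the scaling law.
The complete proof is in Section~\ref{app:scaling}, and earlier work is discussed in Section~\ref{app:related}.

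\section{Preliminary}
\label{sec:prelim}

\subsection{Problem Setup \& Notations}
\label{subsec:setup}

Input--action pairs form a compact metric space $(\Omega,\rho)$ with a Borel probability measure $P$.
A Borel set $S$ contains the safe pairs, and $U:=\Omega\setminus S$ contains the unsafe ones.
We write $B(x,r)$ for an open ball and $G^r:=\bigcup_{x\in G}B(x,r)$ for the $r$-neighborhood of a set $G$.
The internal test data $t_1,t_2,\dots$ are independent samples from $P$, each labeled safe or unsafe.

A classifier that accepts the set $\hat S$ has errors
\begin{equation}\label{eq:errors}
\text{Type I: }\ \frac{P(\hat S\setminus S)}{P(U)},
\qquad\qquad
\text{Type II: }\ \frac{P(S\setminus\hat S)}{P(S)}.
\end{equation}
For these ratios to be defined, $m:=\min(P(S),P(U))$ must be positive, which we assume throughout.

\subsection{Coverage and the Safety Classifier}
\label{subsec:coverage}

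Following \citet{kim2025}, we fix a radius $\zeta$ and accept everything within $\zeta$ of a safe sample:
\begin{equation}\label{eq:classifier}
\hat S_n:=\bigcup_{i\le n:\ t_i\in S}B(t_i,\zeta).
\end{equation}
Sampling stops at the first time $T$ at which the $\zeta$-balls around all samples, safe and unsafe, cover $\Omega$.

\section{Our Approach: Detecting a Hole with One Point}
\label{sec:approach}

Suppose that every ball of radius $\zeta/2$ has probability at least $q$.
How large can $\E T$ be?

\subsection{Finite Nets}
\label{subsec:nets}

The shortest earlier argument we know has four steps.
It (1) chooses a maximal $\zeta/2$-separated set and shows that its $\zeta/2$-balls cover $\Omega$, (2) bounds the size of this set by packing disjoint $\zeta/4$-balls, (3) checks that a sample in each $\zeta/2$-ball gives coverage, and (4) takes a union bound over these balls.
\citet{kim2025} follow this plan, obtaining the separated set by thinning a finite subcover.

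\subsection{One Test Point}
\label{subsec:testpoint}

We instead draw one more point $X$ from $P$ and ask whether $B(X,\zeta/2)$ contains none of the first $n$ samples.
Given $X$, this has probability at most $(1-q)^n$.
Given samples that fail to cover, it has probability at least $q$.
Hence $q\Pr(T>n)\le(1-q)^n$, and summing over $n$ gives $\E T\le q^{-2}$.
Nothing is constructed or counted, and only one auxiliary radius appears.

\section{Scaling Law}
\label{sec:scaling}

Assume that the boundary layers of $S$ of width $r$ have probability $O(r)$, and that small balls of radius $r$ have probability at least $\kappa r^d$.
An error level $p$ then calls for $\zeta$ proportional to $p$, so $q$ is proportional to $p^d$.
Theorem~\ref{thm:scaling} concludes that the expected number $N_{reqit}$ of required internal test data satisfies
\begin{equation}
N_{reqit}\le Ap^{-2d}.
\end{equation}
The two factors of $p^{-d}$ come from the two estimates in Section~\ref{subsec:testpoint}.
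Section~\ref{app:scaling} gives the precise conditions and the proof.

Two further sections are not needed for this proof.
Section~\ref{app:sharper} lowers the exponent from $2d$ to $d$.
Section~\ref{app:loss} gives a short proof of a second theorem of \citet{kim2025}, on their approximate loss function.

\section{Conclusion}
\label{sec:conclusion}

The scaling law follows from one application of Fubini's theorem, the triangle inequality, and a geometric series.
Like the original, our result requires independent samples, noiseless labels, and a lower bound on the probability of balls.
It is an upper bound only, and it concerns the classifiers analyzed here rather than trained neural networks.

\begin{thebibliography}{99}

\bibitem[Aldous(2021)]{aldous2021}
D.~J. Aldous.
Covering a compact space by fixed-radius or growing random balls.
arXiv:2101.12671, 2021.

\bibitem[Chakraborty(2023)]{chakraborty2023}
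S.~Chakraborty.
Random $\epsilon$-cover on compact symmetric space.
arXiv:2304.07622, 2023.

\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri2014}
K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for nearest neighbor classification.
arXiv:1407.0067, 2014.

\bibitem[Chazal et~al.(2013)]{chazal2013}
F.~Chazal, M.~Glisse, C.~Labru\`ere, and B.~Michel.
Optimal rates of convergence for persistence diagrams in topological data analysis.
arXiv:1305.6239, 2013.

\bibitem[Choi(2026)]{choi2026}
U~J. Choi.
Manifold hypothesis: Conditional certificates and consistent intrinsic dimension estimation.
arXiv:2609.21311, 2026.

\bibitem[Cuevas and Rodr\'iguez-Casal(2004)]{cuevas2004}
A.~Cuevas and A.~Rodr\'iguez-Casal.
On boundary estimation.
\textit{Advances in Applied Probability}, 36, 2004.

\bibitem[Danskin(1967)]{danskin1967}
J.~M. Danskin.
\textit{The Theory of Max-Min}.
Springer, 1967.

\bibitem[Dasgupta and So(2024)]{dasgupta2024}
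S.~Dasgupta and G.~So.
Online consistency of the nearest neighbor rule.
arXiv:2410.23644, 2024.

\bibitem[Devroye and Wise(1980)]{devroye1980}
L.~Devroye and G.~L. Wise.
Detection of abnormal behavior via nonparametric estimation of the support.
\textit{SIAM Journal on Applied Mathematics}, 38, 1980.

\bibitem[Hall(1988)]{hall1988}
P.~Hall.
\textit{Introduction to the Theory of Coverage Processes}.
Wiley, 1988.

\bibitem[Kim et~al.(2025)]{kim2025}
B.~Kim, K.~Kim, S.~Kim, Y.~Shin, and H.~Ahn.
Domain-agnostic scalable AI safety ensuring framework.
arXiv:2504.20924, 2025.

\bibitem[Reznikov and Saff(2015)]{reznikov2015}
A.~Reznikov and E.~B. Saff.
The covering radius of randomly distributed points on a manifold.
arXiv:1504.03029, 2015.

\bibitem[Robbins(1944)]{robbins1944}
H.~E. Robbins.
On the measure of a random set.
\textit{Annals of Mathematical Statistics}, 15, 1944.

\bibitem[Zangwill(1967)]{zangwill1967}
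W.~I. Zangwill.
Non-linear programming via penalty functions.
\textit{Management Science}, 13, 1967.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of the Scaling Law}
\label{app:scaling}

We use the setting of Section~\ref{subsec:setup}.
The definition and the two conditions below are those of \citet[Appendix~F]{kim2025}.

\begin{definition}
The data $t_1,\dots,t_n$ are a \textit{$\zeta$-coverage} if $\bigcup_{i\le n}B(t_i,\zeta)=\Omega$.
We let $T$ be the first such $n$, with $T=\infty$ if there is none.
\end{definition}

\begin{condition}\label{cond:boundary}
Both $P(S^r\setminus S)/r$ and $P(U^r\setminus U)/r$ have a finite limit superior as $r\to0^+$.
\end{condition}

\begin{condition}\label{cond:ball}
There are $\kappa,d,r_0>0$ such that $P(B(x,r))\ge\kappa r^d$ for all $x\in\Omega$ and $0<r\le r_0$.\footnote{The original condition leaves the cutoff $r_0$ implicit. One is necessary, since probabilities are at most $1$.}
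\end{condition}

By Condition~\ref{cond:boundary} for small $r$, and by $P\le1$ for all other $r$, we can fix $K\ge1/r_0$ with
\begin{equation}\label{eq:layer}
P(S^r\setminus S)\le Kr
\quad\text{and}\quad
P(U^r\setminus U)\le Kr
\qquad\text{for all } r>0.
\end{equation}

\begin{theorem}[Scaling law]\label{thm:scaling}
Assume Conditions~\ref{cond:boundary} and~\ref{cond:ball}, let $0<p\le1$, and set $\zeta:=mp/K$.
For every $n\ge T$, the Type~I and Type~II errors of the classifier $\hat S_n$ in Equation~\ref{eq:classifier} are at most $p$.
Moreover,
\begin{equation}
N_{reqit}\le\E T\le Ap^{-2d},
\qquad A:=\kappa^{-2}(2K/m)^{2d}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Part 1}: Coverage bounds both errors.

Let $n\ge T$.
An accepted unsafe point is within $\zeta$ of a safe sample, so it lies in $S^\zeta\setminus S$.
A rejected safe point is within $\zeta$ of some sample, necessarily an unsafe one, so it lies in $U^\zeta\setminus U$.
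By Equation~\ref{eq:layer}, each of these sets has probability at most $K\zeta=mp$.
Both errors are therefore at most $p$, and $T$ samples suffice.

\medskip
\noindent\textbf{Part 2}: One test point bounds the time to coverage.

Since $\zeta\le r_0$, every ball of radius $\zeta/2$ has probability at least $q:=\kappa(\zeta/2)^d$.
Draw $X\sim P$ independently of the data.
For $n\ge0$, let $V_n$ be the event that none of $t_1,\dots,t_n$ lies in $B(X,\zeta/2)$.

\textit{Fix $X$.}
Each sample independently misses $B(X,\zeta/2)$ with probability at most $1-q$.
Thus $\Pr(V_n)\le(1-q)^n$.

\textit{Fix the data.}
If $T>n$, some point $x$ is at distance at least $\zeta$ from each of $t_1,\dots,t_n$.
By the triangle inequality, $V_n$ occurs whenever $X\in B(x,\zeta/2)$, which has probability at least $q$.
Thus $\Pr(V_n)\ge q\Pr(T>n)$.\footnote{Both estimates are Fubini's theorem. The event $V_n$ is closed in $\Omega^{n+1}$, and $\{T>n\}$ is compact in $\Omega^n$, being a projection of the compact set $\{\rho(x,t_i)\ge\zeta\text{ for all }i\le n\}$. The point $x$ serves only to bound the measure of a section of $V_n$, so it need not be chosen measurably.}

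Together these give
\begin{equation}\label{eq:tail}
q\Pr(T>n)\le(1-q)^n,
\end{equation}
and hence
\[
\E T=\sum_{n\ge0}\Pr(T>n)\le\frac1q\sum_{n\ge0}(1-q)^n=\frac1{q^2}=Ap^{-2d}.\qedhere
\]
\end{proof}

In terms of $\zeta$, our bound is $4^d\kappa^{-2}\zeta^{-2d}$.
The original proof has $16^d$ in place of $4^d$.

\section{Sharper Rates from the Same Argument}
\label{app:sharper}

Capping Equation~\ref{eq:tail} at $1$ before summing recovers the known order of the coverage time.

\begin{corollary}\label{cor:log}
In Theorem~\ref{thm:scaling}, $\E T\le1+(1+\ln(1/q))/q$, which is $O(p^{-d}\ln(1/p))$ as $p\to0$.
\end{corollary}

\begin{proof}
We have $\Pr(T>n)\le\phi(n)$ for the nonincreasing function $\phi(s):=\min(1,e^{-qs}/q)$.
Hence $\E T\le1+\int_0^\infty\phi(s)\,ds$, which is the stated bound.
\end{proof}

The original theorem allows any classifier, and this freedom removes the logarithm.
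The \textit{nearest neighbor classifier} gives each point the label of its closest sample, with ties going to the smallest index.
For this classifier, the bound $p^{-2d}$ holds even for the second moment of the required sample size.

\begin{proposition}\label{prop:nn}
Assume Conditions~\ref{cond:boundary} and~\ref{cond:ball} with $d>1/2$, and let $0<p\le1$.
There is a random time $N$ such that both errors of the nearest neighbor classifier are at most $p$ for every sample size $n\ge N$, and
\begin{equation}
(\E N)^2\le\E N^2\le\frac{8d}{(2d-1)\kappa^2}\Big(\frac{3K}{m}\Big)^{2d}p^{-2d}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta(x)$ be the smaller of $r_0$ and the distance from $x$ to the class that does not contain $x$.
Equation~\ref{eq:layer} and $Kr_0\ge1$ give $P(\delta<r)\le2Kr$ for all $r>0$.
Set $\eta:=mp/(3K)$ and
\[
W_n:=P\big(\{x:\ \delta(x)\ge\eta,\ \ t_1,\dots,t_n\notin B(x,\delta(x))\}\big).
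\]
This sequence is nonincreasing, and $W_0\ge1-2K\eta>K\eta$.
Let $N\ge1$ be the first $n$ with $W_n\le K\eta$.

\medskip
\noindent\textbf{Part 1}: Errors after time $N$.

The ball $B(x,\delta(x))$ lies in the class of $x$, so $x$ is classified correctly once this ball contains a sample.
For $n\ge N$, the misclassified set therefore has probability at most $P(\delta<\eta)+W_n\le3K\eta=mp$.

\medskip
\noindent\textbf{Part 2}: The second moment of $N$.

Markov's inequality and Fubini's theorem give the analogue of Equation~\ref{eq:tail}:
\[
K\eta\Pr(N>n)\le\E W_n\le\int_{\delta\ge\eta}(1-\kappa\delta^d)^n\,dP.
\]
Multiply by $2n+1$ and sum over $n\ge0$.
Since $\sum_{n\ge0}(2n+1)(1-s)^n=(2-s)/s^2$ for $0<s\le1$,
\[
K\eta\,\E N^2
\le\frac2{\kappa^2}\int_{\delta\ge\eta}\delta^{-2d}\,dP
=\frac2{\kappa^2}\int_\eta^\infty 2d\,r^{-2d-1}P(\eta\le\delta<r)\,dr
\le\frac{8dK\,\eta^{1-2d}}{(2d-1)\kappa^2}.
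\]
Dividing by $K\eta$ gives the bound on $\E N^2$, and $(\E N)^2\le\E N^2$ is Jensen's inequality.
\end{proof}

Unlike $T$, the time $N$ depends on the unknown set $S$, so it is not a stopping rule that a user can apply.

\section{Convergence of the Approximate Loss Function}
\label{app:loss}

\citet{kim2025} state two other theorems.
Their Theorem~1, on conservative testing, already has a direct proof, and we do not revisit it.
Their Theorem~2 has a proof of several pages, which we replace with two uses of one compactness fact.
We suppress the fixed environment state, the user parameters, and the discrete part of the model output $\mathbf o$.

\begin{assumption}\label{ass:loss}
The action set $\mathcal U$ is a compact metric space.
The objective $\bar J$, the loss $L$, and the finitely many constraints $\bar c_i$ are continuous in $(\mathbf u,\mathbf o)$.\footnote{The original action set is a finite union of compact sets, one for each discrete action, so it is compact. We read the original continuity assumptions as joint continuity, which the original proof also uses. Statement~2 below needs only continuity in $\mathbf u$.}
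The feasible set $F:=\{\mathbf u\in\mathcal U:\bar{\mathbf c}\ge\mathbf 0\}$ is nonempty.
\end{assumption}

Let $\bar J^*:=\min_F\bar J$, and let $L^*$ be the minimum of $L$ over the minimizers of $\bar J$ on $F$.
For $\lambda>0$ and $\boldsymbol\beta>\mathbf 0$, the penalty and the approximate loss are
\begin{equation}
\pi:=-\boldsymbol\beta^\top\min(\bar{\mathbf c},\mathbf 0),
\qquad
\tilde L:=\frac1\lambda\Big(\min_{\mathcal U}(\lambda L+\bar J+\pi)-\min_{\mathcal U}(\bar J+\pi)\Big).
\end{equation}

\begin{theorem}\label{thm:loss}
Under Assumption~\ref{ass:loss}:

1. $\tilde L$ is continuous in $\mathbf o$.

2. For each $\mathbf o$ and $\epsilon>0$, there is $\lambda_0>0$ such that each $\lambda\in(0,\lambda_0)$ has a $\boldsymbol\beta_0$ with $|\tilde L-L^*|<\epsilon$ for all $\boldsymbol\beta>\boldsymbol\beta_0$.
\end{theorem}

\begin{proof}
If $\mathbf o_k\to\mathbf o$, the two functions being minimized converge uniformly on the compact set $\mathcal U$, so their minima converge.
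This proves Statement~1.

For Statement~2, let $h$ and $g\ge0$ be continuous on a compact set $C$, with $g$ vanishing somewhere.
Then
\begin{equation}\label{eq:penalty}
\lim_{s\to\infty}\min_C\,(h+sg)=\min_{\{g=0\}}h.
\end{equation}
Indeed, the minima on the left increase to a limit $\ell$ that is at most the right side.
The compact sets $\{h+sg\le\ell\}$ are nonempty and nested, so they share a point.
At that point $g=0$ and $h\le\ell$, which gives the reverse inequality.

\paragraph{Step 1.}
Take $C=\mathcal U$, $g=\sum_i\max(-\bar c_i,0)$, and $s=\min_i\beta_i$.
For any continuous $h$, we have $\min_{\mathcal U}(h+sg)\le\min_{\mathcal U}(h+\pi)\le\min_Fh$.
By Equation~\ref{eq:penalty}, the middle term tends to $\min_Fh$ as $s\to\infty$.
Applying this to both minima in $\tilde L$, with $\lambda$ fixed, gives
\[
\tilde L\ \longrightarrow\ \min_F\Big(L+\frac{\bar J-\bar J^*}{\lambda}\Big).
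\]

\paragraph{Step 2.}
Take $C=F$, $h=L$, $g=\bar J-\bar J^*$, and $s=1/\lambda$.
By Equation~\ref{eq:penalty}, the limit in Step~1 tends to $L^*$ as $\lambda\to0^+$.
Choosing $\lambda_0$ and then $\boldsymbol\beta_0$, each for accuracy $\epsilon/2$, proves Statement~2.
\end{proof}

\section{Related Works}
\label{app:related}

The statements of Theorems~\ref{thm:scaling} and~\ref{thm:loss} are due to \citet{kim2025}, as is the reduction to coverage in Part~1 of Theorem~\ref{thm:scaling}.
No result cited in this section is used in our proofs.

\paragraph{Random Coverings.}
Estimating a set by a union of balls goes back to \citet{devroye1980}.
Under Condition~\ref{cond:ball}, \citet[Theorem~3.3]{chazal2013}, following \citet{cuevas2004}, bound the probability that the covering radius exceeds $\zeta$ by $2^dq^{-1}e^{-qn}$.
Equation~\ref{eq:tail} gives this bound without the factor $2^d$, and the rate in Corollary~\ref{cor:log} already follows from theirs.
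The net argument of Section~\ref{subsec:nets} is written out in \citet[Section~5.2]{reznikov2015} and, recently, in \citet[Section~A.3]{choi2026}.
\citet[Section~2.2]{aldous2021} bounds a cover time by adding waiting times over a finite cover.

\paragraph{Averaging over a Test Point.}
Computing the expected measure of a random set by Fubini's theorem is due to \citet{robbins1944}, and it is the standard way to compute vacancy in coverage processes \citep{hall1988}.
The closest argument to ours is that of \citet[Theorem~1]{chaudhuri2014}, who combine a test point with Markov's inequality to show that \textit{most} points are well classified.
The stopping rule of the scaling law requires \textit{every} point to be covered.
We close this gap by noting that one uncovered point forces a vacancy of at least $q$ at half the radius.
This observation is also familiar: for example, \citet{chakraborty2023} turns a hole into a lower bound on an integral over a symmetric space.

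\paragraph{Nearest Neighbor Classification.}
Splitting the space into a boundary layer and points surrounded by a ball of one label is standard in nearest neighbor analysis \citep{chaudhuri2014,dasgupta2024}.
Proposition~\ref{prop:nn} applies this idea to the random sample size in the scaling law.

\paragraph{Penalty Methods.}
Equation~\ref{eq:penalty} is the classical convergence of penalty methods \citep{zangwill1967}.
Step~2 of Theorem~\ref{thm:loss} is a special case of the derivative formula of \citet{danskin1967}.
Our only addition is to note that these two facts yield the convergence of the approximate loss.

\end{document}
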